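# HOW FAR FROM EXTERNALLY BAYESIAN ARE CONDITIONAL POOLS OF GAUSSIAN OPINIONS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group which pools its opinions node by node on a decomposable graph, using the conditionally externally Bayesian (CEB) rule of Faria and Smith, generally reaches one posterior if it pools before seeing data and another if it pools afterwards. We study how far apart the two posterior variances can be when the opinions are Gaussian, the likelihood is Gaussian and respects the graph, and the $n$ nodes are scalar. Suppose that two equally weighted members agree to within a factor $e^{\varepsilon}$ on the variance of every linear combination of the variables, and that the largest clique has $\omega$ nodes. If $(\omega+3)\varepsilon<\pi$, the two posteriors agree in the same sense to within the factor $\sec^2[(\omega+3)\varepsilon/2]$, whatever the value of $n$. As $\omega\to\infty$ with $\omega\varepsilon$ fixed, this bound is attained in the limit on long band graphs when $\omega\varepsilon<\pi$, while for $\omega\varepsilon>\pi$ the discrepancy can be exponential in $n$. For complete graphs the asymptotic threshold is $\varepsilon\log n=\pi^2$, and in the worst case no ordering of the variables helps. The main tool is a relative perturbation bound for sparse Cholesky factors which is free of the dimension and asymptotically sharp in the clique size.

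*AMS subject classifications.* Primary 62C10; secondary 62H22, 15A45.

*Key words and phrases.* External Bayesianity, logarithmic opinion pools, decomposable graphs, Cholesky factorization, triangular truncation.

## 1. Introduction.

A group that has to act on a single probability distribution must decide when to combine its members' opinions, as well as how. Madansky (1964) called the group *externally Bayesian* (EB) if pooling and updating on a common likelihood can be interchanged. Raiffa (1968) observed that members of other groups have reason to quarrel about timing. The *logarithmic opinion pool* (LogOp) of the joint densities is EB, and Genest, McConway and Schervish (1986) showed that essentially no other pointwise rule is.

For groups sharing a decomposable graph, Faria and Smith (1997) proposed applying a LogOp to each conditional distribution separately. These *conditionally externally Bayesian* (CEB) pools commute with updating in a sequential sense, in which the members adopt the group's likelihood at each step of a backward pass through the graph. They are not in general EB in the ordinary sense. Pennock and Wellman (1999) later found general obstacles to aggregating one conditional table at a time.

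The closing discussion of Faria and Smith makes two remarks which motivate the present work. One suggests, without a measure or a proof, that a sparser graph brings the group nearer to being EB. The other points out that a complete graph offers $n!$ different CEB pools to choose from. We ask how large the failure of external Bayesianity can be, what kind of sparsity limits it, and whether a good choice of ordering removes it. We know of no earlier study of these questions.

We answer them for Gaussian opinions and likelihoods, with weights that are the same at every node. We measure the members' disagreement and the failure of external Bayesianity by ratios of variances. For a graph with $n$ scalar nodes and clique number $\omega$, the governing quantity is

$$\kappa=\min\{\omega,\ \pi^{-1}\log n\}.\tag{1}$$

Suppose two equally weighted members disagree by at most a factor $e^\varepsilon$. Then the timing of the pool changes no posterior variance by more than the factor $\sec^2[(\kappa+3)\varepsilon/2]$, provided $(\kappa+3)\varepsilon<\pi$. On band graphs this is asymptotically exact whenever one term in (1) is much smaller than the other. The upper bound is proved for any number of members, and its sharpness for two members with any positive weights.

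The bound rests on a result about Cholesky factors. The known bounds on their sensitivity in terms of the relative size of a perturbation alone grow like $\log n$ [Drmač, Omladič and Veselić (1994) and Edelman and Mascarenhas (1995)], as does the norm of triangular truncation [Kahan (1973) and Mathias (1993)]. For stationary rational systems, Anderson and Green (1988) bounded phase errors in terms of gain errors and the degree. We obtain a bound linear in $\omega$, with the best leading constant, for every decomposable graph and with no assumption of stationarity or good conditioning. The proof borrows the idea of a Bellman function depending rationally on a parameter from Nazarov, Pisier, Treil and Volberg (2002) and Culiuc and Treil (2019).

Section 2 defines the defect of a CEB pool and reduces it to a comparison with the LogOp. Section 3 states the perturbation theorem, and Section 4 uses it to bound the defect. Section 5 treats sharpness and the choice of ordering, and Section 6 is a discussion. The two longer proofs are in the Appendices.

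## 2. The CEB pool of Gaussian opinions.

Let $G$ be a directed graph on $\{1,\dots,n\}$ whose edges point from lower to higher labels. Write $\mathrm{pa}(v)$ for the parent set of $v$ and $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$ for its family. Throughout, $G$ is *decomposable*, meaning that any two parents of a node are adjacent. Thus $G$ is a decomposable partially complete chain graph with scalar chain elements, and $\omega=\max_v|\mathrm{fa}(v)|$. A node without parents is a *root*. For any other node $v$, let $v^-$ be its largest parent.

Call a real matrix $T$ *adapted* if $T_{vu}=0$ whenever $u\notin\mathrm{fa}(v)$. For a nonsingular normal distribution with precision matrix $K$, the following are equivalent [Wermuth (1980)]:

(i) the distribution factorizes over $G$;

(ii) $K_{uv}=0$ for all distinct nonadjacent $u,v$;

(iii) $K=T^\top T$ for an adapted $T$ with positive diagonal.

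This $T$ is unique and depends smoothly on $K$. We call it the *Cholesky factor* of $K$.

A *profile* $\mathbf K=(K_1,\dots,K_m)$ lists such precision matrices for the $m$ members. Let $T_i$ be the Cholesky factor of $K_i$ and $D_i=\mathrm{diag}(d_{iv})$ its diagonal part. Fix weights $w_i>0$ with sum 1. The LogOp of the joint densities has precision $\bar K=\sum_iw_iK_i$. The CEB pool has conditional densities

$$f(x_v\mid x_{\mathrm{pa}(v)})\ \propto\ \prod_{i=1}^m f_i(x_v\mid x_{\mathrm{pa}(v)})^{w_i}.$$

The quadratic part of the exponent on the right is $-\frac12\sum_iw_i(T_ix)_v^2$, and normalizing in $x_v$ subtracts its maximum over $x_v$. Hence the CEB pool is normal. Whatever the members' means, its precision $C=C(\mathbf K)$ is given by

$$x^\top Cx=x^\top\bar Kx-\min_{a\in\mathbb R^n}\sum_{i=1}^mw_i\|T_ix-D_ia\|^2.\tag{2}$$

In particular $C\le\bar K$ in the positive semidefinite order.

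A Gaussian *cutting likelihood* comes from independent observations, each of which is a linear function of one family plus a normal error. It adds to every precision matrix the same matrix $J$, a sum of positive semidefinite matrices supported on families. We call such a $J$ cutting, and write $\mathbf K+J$ for the updated profile.

For positive definite $A$ and $B$, let $\mathrm{dist}(A,B)$ be the least $\varepsilon$ such that $e^{-\varepsilon}A\le B\le e^\varepsilon A$ [Thompson (1963)]. This distance is unchanged by inversion and by linear changes of variables. For precision matrices, $e^{\mathrm{dist}(A,B)}$ is therefore the largest ratio between the two variances assigned to a linear combination of the variables. The *diameter* of a profile is $\max_{i,k}\mathrm{dist}(K_i,K_k)$.

**DEFINITION 2.1 (Defect).** The *defect* of a profile is

$$\rho(\mathbf K)=\sup_{J\text{ cutting}}\exp\mathrm{dist}\big(C(\mathbf K)+J,\ C(\mathbf K+J)\big).$$

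For $\varepsilon>0$, let $\rho_G(\varepsilon)$ be the supremum of $\rho(\mathbf K)$ over the profiles on $G$ of diameter at most $\varepsilon$.

An EB rule would have defect 1. The likelihood can be eliminated from the problem by means of the ratio

$$r(\mathbf K)=\max_{x\ne0}\ \frac{x^\top\bar Kx}{x^\top C(\mathbf K)x}.$$

**LEMMA 2.2.** *Every profile satisfies $\rho(\mathbf K)\ge r(\mathbf K)$. Moreover, $\rho_G(\varepsilon)$ equals the supremum $r^*$ of $r(\mathbf K)$ over the profiles of diameter at most $\varepsilon$.*

PROOF. Adding $J$ does not increase the diameter. So if $r^*<\infty$, both $C(\mathbf K)+J$ and $C(\mathbf K+J)$ lie between $(\bar K+J)/r^*$ and $\bar K+J$. This gives $\rho_G(\varepsilon)\le r^*$, and it remains to prove the first assertion.

Fix $x$ with no zero coordinate. For $M>0$, define a cutting $J$ by

$$y^\top Jy=M\sum_{v\text{ not a root}}\big(y_v-x_vy_{v^-}/x_{v^-}\big)^2,$$

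so that $Jx=0$. Let $T_i^M$ be the Cholesky factor of $K_i+J$. Then

$$\sum_{v\text{ a root}}(T_i^Mx)_v^2=\min\{y^\top(K_i+J)y:\ y=x\text{ at the roots}\}.$$

The only admissible $y$ with $Jy=0$ is $x$. Hence, as $M\to\infty$, the minimum tends to $x^\top K_ix=\|T_i^Mx\|^2$, and $(T_i^Mx)_v\to0$ at every node which is not a root.

In (2), take $a_v=x_v$ at the roots and $a_v=0$ elsewhere. It follows that $x^\top C(\mathbf K+J)x\to x^\top\bar Kx$, whereas $x^\top(C(\mathbf K)+J)x=x^\top C(\mathbf K)x$. Since such $x$ are dense, $\rho(\mathbf K)\ge r(\mathbf K)$. □

## 3. The perturbation of sparse Cholesky factors.

When the members nearly agree, the vectors $T_ix$ in (2) have nearly the same length. What has to be controlled is the angle between them. Matrix norms below are operator norms.

**THEOREM 3.1.** *Let $T$ and $\Delta$ be adapted to a decomposable graph with $n$ nodes and clique number $\omega$. Suppose $T$ is invertible, and put $N=\Delta T^{-1}$. Then*

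$$\|N-N^\top\|\le2\min\Big\{\omega,\ \frac{2+\log n}{\pi}\Big\}\,\|N+N^\top\|.$$

The proof is in Appendix A. The logarithmic bound is classical, and the bound $2\omega$ is the new part.

**COROLLARY 3.2.** *Let $K_1,K_2$ be precision matrices on $G$ with $\mathrm{dist}(K_1,K_2)\le\varepsilon$. For every $x\neq0$, the angle between $T_1x$ and $T_2x$ is at most $(\kappa+2)\varepsilon$. Also, $\|T_2T_1^{-1}-I\|\le e^{(\kappa+2)\varepsilon}-1$.*

PROOF. We use a standard geodesic for this distance [see Nussbaum (1994)]. The matrices

$$A=\frac{K_2-e^{-\varepsilon}K_1}{2\sinh\varepsilon},\qquad B=\frac{e^{\varepsilon}K_1-K_2}{2\sinh\varepsilon}$$

are positive semidefinite. The path $K(s)=e^{s\varepsilon}A+e^{-s\varepsilon}B$, $0\le s\le1$, joins $K_1$ to $K_2$ through precision matrices on $G$, and satisfies $-\varepsilon K\le K'\le\varepsilon K$.

Let $T(s)$ be the Cholesky factor of $K(s)$ and put $N=T'T^{-1}$. Then $N+N^\top=T^{-\top}K'T^{-1}$ has norm at most $\varepsilon$, so Theorem 3.1 gives

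$$\|N\|\le(\kappa+2/\pi+1/2)\varepsilon\le(\kappa+2)\varepsilon.$$

Since $(Tx)'=N\,Tx$, the direction of $Tx$ turns at speed at most $\|N\|$. The last assertion follows from Gronwall's inequality. □

## 4. A bound on the defect.

**THEOREM 4.1 (Secant bound).** *Let $G$ be decomposable and let $m\ge2$. Put*

$$\gamma=\Big[2\Big(1-\sum_iw_i^2\Big)\Big]^{1/2},\qquad\theta=\min\{\pi,(\kappa+2)\varepsilon\}.$$

*If $\gamma\sin(\theta/2)<1$ and $\psi=\arcsin[\gamma\sin(\theta/2)]+\varepsilon/2$ is less than $\pi/2$, then $\rho_G(\varepsilon)\le\sec^2\psi$. In particular, for two equally weighted members,*

$$\rho_G(\varepsilon)\le\sec^2\frac{(\kappa+3)\varepsilon}{2}\qquad\text{whenever }(\kappa+3)\varepsilon<\pi.$$

PROOF. Give $(\mathbb R^n)^m$ the inner product $\sum_iw_i\langle u_i,u_i'\rangle$. Fix a profile of diameter at most $\varepsilon$ and a vector $x\ne0$, and put $u_i=T_ix$. By (2), $x^\top\bar Kx/x^\top Cx$ is the squared secant of the angle between $(u_i)_i$ and the subspace

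$$\mathcal D=\{(D_ia)_i:a\in\mathbb R^n\}.$$

By Lemma 2.2 it suffices to bound this angle by $\psi$.

Kantorovich's inequality says that positive numbers $c_i$ whose ratios are at most $e^{\varepsilon/2}$ satisfy

$$\frac{\sum_iw_ic_i}{(\sum_iw_ic_i^2)^{1/2}}\ge\operatorname{sech}\frac\varepsilon4,\tag{3}$$

and $\arccos[\operatorname{sech}(\varepsilon/4)]\le\varepsilon/4$. This applies to $c_i=\|u_i\|$. It also applies to $c_i=d_{iv}$, because $d_{iv}^2$ is the minimum of $y^\top K_iy$ subject to $y_v=1$ and $y_u=0$ for $u<v$.

Put $\hat u_i=u_i/\|u_i\|$, $\bar u=\sum_iw_i\hat u_i$ and $\bar D=(\sum_iw_iD_i^2)^{1/2}$. By Corollary 3.2,

$$\|\bar u\|^2\ge\sum_iw_i^2+\Big(1-\sum_iw_i^2\Big)\cos\theta=1-\gamma^2\sin^2(\theta/2).$$

Now pass through the four vectors

$$(u_i)_i,\qquad(\hat u_i)_i,\qquad(\bar u,\dots,\bar u),\qquad(D_i\bar D^{-1}\bar u)_i\in\mathcal D.$$

By (3), the first and last steps each turn through at most $\varepsilon/4$. The middle step turns through $\arccos\|\bar u\|\le\arcsin[\gamma\sin(\theta/2)]$. The triangle inequality for angles completes the proof. □

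Faria and Smith also allow the weights to change from node to node, and the chain elements to be vectors. Bounds free of $n$ hold in both cases.

**REMARK 4.2 (Weights depending on the node).** With weights $w_{iv}$, the Cholesky factor $T$ of the pool satisfies $(Tx)_v=\sum_ic_{iv}(T_ix)_v$, where $c_{iv}=w_{iv}d_{iv}/(\sum_kw_{kv}d_{kv}^2)^{1/2}$. By (3), $\operatorname{sech}(\varepsilon/4)\le\sum_ic_{iv}\le1$. Corollary 3.2 then gives $\|Tx-T_1x\|\le\delta\|T_1x\|$ with $\delta=m(e^{(\kappa+2)\varepsilon}-1)$. Applying this before and after updating shows that the defect is at most $[(1+\delta)/(1-\delta)]^2$ when $\delta<1$.

**REMARK 4.3 (Vector chain elements).** For $\varepsilon\le1$, Theorem 4.1 holds for vector chain elements once $(\kappa+2)\varepsilon$ and $\varepsilon/2$ are each increased by an absolute constant times $\varepsilon$. Here $n$ and $\omega$ count scalar components.

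Indeed, (2) now holds with $D_i$ the block diagonal part of $T_i$, and $T_i$ may be multiplied on the left by any block diagonal orthogonal matrix. Along the path of Corollary 3.2, choose this matrix, by solving a linear differential equation, so that the diagonal blocks of $N$ are symmetric. If the block orthogonal matrix $U$ diagonalizes them, Theorem 3.1 applies to $UTD^{-1}U^\top$ and $UT'D^{-1}U^\top$. So the angle bound is unchanged, and $D(1)D(0)^{-1}=I+O(\varepsilon)$.

Define each $T_i$ by transporting $T_1$ in this way. Comparing diagonal blocks shows that transporting $T_i$ to $K_k$ gives $T_k$ up to an orthogonal factor $I+O(\varepsilon)$. The proof above then applies with $(D_iD_1^{-1}\bar u)_i$ as its fourth vector.

## 5. Band graphs, complete graphs and the choice of ordering.

For $2\le\omega\le n$, let $B(n,\omega)$ be the *band graph*, in which the parents of $v$ are the nodes $u$ with $v-\omega<u<v$. It is the graph of an autoregression of order $\omega-1$, and $B(n,n)$ is complete. For two members, put

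$$\Psi(\lambda)=1-4w_1w_2\sin^2\frac{\min\{\lambda,\pi\}}2.$$

**THEOREM 5.1 (Limit law).** *Let $m=2$ and $G=B(n,\omega)$.*

(a) *If $\kappa\to\infty$ and $\kappa\varepsilon\to\lambda\in(0,\infty)$, then*

$$\Psi(\lambda)\le\liminf\frac1{\rho_G(\varepsilon)}\le\limsup\frac1{\rho_G(\varepsilon)}\le\Psi(\lambda/2).$$

(b) *If in addition $\omega/\log n$ tends to $0$ or to $\infty$, then $1/\rho_G(\varepsilon)\to\Psi(\lambda)$.*

(c) *Let $w_1=w_2$ and $\lambda>\pi$. For each sufficiently large fixed $\omega$, $\rho_{B(n,\omega)}(\lambda/\omega)$ grows at least exponentially in $n$.*

The proof is in Appendix B. For equal weights on the complete graph, part (b) says that if $\varepsilon\log n\to c>0$, then the defect tends to $\sec^2(c/2\pi)$ for $c<\pi^2$ and to infinity otherwise. Part (b) also shows that the factor $2\omega$ in Theorem 3.1 cannot be replaced, for all large $\omega$, by $c\,\omega$ with $c<2$.

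We can now say exactly which kind of sparsity keeps a Gaussian group close to being EB.

**COROLLARY 5.2.** *Fix $m\ge2$ and positive weights. A class $\mathcal F$ of decomposable graphs satisfies $\lim_{\varepsilon\to0}\sup_{G\in\mathcal F}\rho_G(\varepsilon)=1$ if and only if its clique numbers are bounded.*

PROOF. Sufficiency follows from Theorem 4.1. For necessity, let members $2,\dots,m$ hold the same opinion. Let everyone regard the variables outside a largest clique as standard normal, independent of each other and of the clique. By Lemma 2.2, $\rho_G(\varepsilon)$ is at least the two-member defect of $B(\omega,\omega)$ with weights $w_1$ and $1-w_1$. Apply Theorem 5.1(b) with $\varepsilon=1/\log\omega$. □

On a complete graph the group might hope to pick a good ordering after hearing its members' opinions. This is plausible, since any symmetric matrix can be reordered so that its triangular part has norm at most an absolute constant times its own [Oswald and Zhou (2017)]. In the worst case, however, nothing is gained.

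**THEOREM 5.3 (No ordering helps).** *Let $G$ be complete and let $c<\rho_G(\varepsilon)$. There is a profile of diameter at most $\varepsilon$ whose defect exceeds $c$ under each of the $n!$ orderings of the variables.*

PROOF. By Lemma 2.2, there are opinions about a vector $Y$, of diameter at most $\varepsilon$, with $r>c$ in the natural ordering. Let $V=(j^{k-1})_{j,k}$ and $H=\mathrm{diag}(1,\delta,\dots,\delta^{n-1})$, where $\delta>0$. The induced opinions about $X=VHY$ have the same diameter.

For any permutation matrix $\Pi$, the leading principal minors of $\Pi V$ are nonzero Vandermonde determinants. Hence $\Pi V=LU$, with $L$ lower triangular and $U$ unit upper triangular, and

$$\Pi X=LH\,(H^{-1}UH)\,Y.$$

By (2), an invertible lower triangular change of variables, such as $LH$, does not alter $r$. As $\delta\to0$ we have $H^{-1}UH\to I$. Since $r$ is continuous in the profile, $r>c$ under all the orderings once $\delta$ is small. Lemma 2.2 completes the proof. □

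## 6. Discussion.

For Gaussian opinions, the suggestion that sparsity brings a CEB group close to being EB is correct when sparsity means small cliques. The bound of Theorem 4.1 involves neither the number of edges nor the strength of the correlations.

The bound is also small in cases of practical size. Take two equally weighted members with $\varepsilon=0.05$. The timing of their pool alters no posterior variance by more than 4.2 percent if $\omega\le5$, however large the graph. The same holds on every decomposable graph with at most a million nodes. A large defect from a small disagreement requires both a clique of size at least of order $1/\varepsilon$ and a number of variables exponential in $1/\varepsilon$.

Three matters remain open.

1. *The intermediate regime.* When $\omega$ and $\log n$ are comparable, Theorem 5.1(a) locates the argument of $\Psi$ only within a factor of two.
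2. *Larger groups.* We have not shown that the constant $\gamma$ is sharp for $m\ge3$.
3. *Other discrepancies.* We have compared variances only. We have not treated posterior means, or weights that depend on the values of the parents, under which the pool need not be Gaussian.

## APPENDIX A

**Proof of Theorem 3.1.** Put $F=N+N^\top$. The matrix $N$ is lower triangular, so $(N-N^\top)_{vu}=\operatorname{sgn}(v-u)F_{vu}$.

### A.1. The logarithmic bound.

We recall the argument [see Mathias (1993)]. With $\phi_j=(2j-1)\pi/n$,

$$\operatorname{sgn}(k)=\frac1n\sum_{j=1}^n\cot(\phi_j/2)\sin(k\phi_j),\qquad|k|<n.$$

The matrix with entries $\sin[(v-u)\phi]F_{vu}$ equals $(UFU^*-U^*FU)/2i$ for a diagonal unitary $U$, so its norm is at most $\|F\|$. The bound follows from

$$\frac1n\sum_{j=1}^n|\cot(\phi_j/2)|\le\frac4\pi\sum_{k\le n,\ k\text{ odd}}\frac1k\le\frac2\pi(2+\log n).$$

### A.2. An inequality with a parameter.

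For the bound $2\omega$, it suffices by homogeneity to assume $\|F\|<1$ and to prove

$$|\operatorname{Im}u^*Nu|\le\omega\qquad\text{for every unit vector }u\in\mathbb C^n.\tag{4}$$

This is because $\operatorname{Im}u^*Nu$ is the quadratic form of the Hermitian matrix $(N-N^\top)/2i$.

Fix $u$ and put $x=T^{-1}u$. Since $N_{vv}=\Delta_{vv}/T_{vv}$, there are real linear forms $c_v$ such that

$$(\Delta y)_v=N_{vv}(Ty)_v+c_v(y_{\mathrm{pa}(v)}),\qquad y\in\mathbb C^n.\tag{5}$$

**LEMMA A.1.** *For each $v$ there is a real diagonalizable matrix $\Lambda_v$ of order $|\mathrm{pa}(v)|$, with eigenvalues in $(-1,1)$, such that the functions*

$$h_v(t)=u_v-t\,c_v\big((I-t\Lambda_v)^{-1}x_{\mathrm{pa}(v)}\big)$$

*satisfy*

$$(1-t^2)\sum_v\frac{|h_v(t)|^2}{1+tF_{vv}}\le1-t\,u^*Fu,\qquad-1\le t\le1.\tag{6}$$

PROOF. *Step 1: two value functions.* The edges $v^-\to v$ form a forest. Let $S(v)$ be its subtree rooted at $v$. Decomposability gives $\mathrm{pa}(v)\subseteq\mathrm{fa}(v^-)$. By induction, every parent of a node is one of its ancestors in the forest, and $\mathrm{fa}(j)\subseteq S(v)\cup\mathrm{pa}(v)$ for $j\in S(v)$.

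Consider the Hermitian forms

$$P_v(y)=|(Ty)_v|^2,\qquad E_v(y)=2\operatorname{Re}\big[\overline{(Ty)_v}\,(\Delta y)_v\big],$$

which depend only on $y_{\mathrm{fa}(v)}$. Define

$$W_v^\pm(s)=\max\Big\{\sum_{j\in S(v)}(\pm E_j-P_j)(y):\ y_{\mathrm{pa}(v)}=s\Big\}.$$

To evaluate this, write $S=S(v)$. The vectors supported on $S$ form an invariant subspace of $T$ and of $\Delta$, so $N_{SS}=\Delta_{SS}T_{SS}^{-1}$. Thus $(\Delta y)_S=N_{SS}(Ty)_S+A_vs$ for a real matrix $A_v$, while $(Ty)_S$ ranges freely. Completing the square gives

$$W_v^\pm(s)=(A_vs)^*(I\mp F_{SS})^{-1}A_vs.$$

These two forms are positive semidefinite and have the same kernel. In a suitable real basis, therefore,

$$W_v^\pm(s)=\sum_k\nu_k(1\pm\mu_k)|s_k|^2,\qquad\nu_k\in\{0,1\},\quad|\mu_k|<1.$$

Let $\Lambda_v$ act as $\mathrm{diag}(\mu_k)$ in this basis.

The subtrees immediately below $v$ are disjoint and can be optimized separately. Hence, for every $y\in\mathbb C^{\mathrm{fa}(v)}$,

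$$W_v^\pm(y_{\mathrm{pa}(v)})\ge(\pm E_v-P_v)(y)+\sum_{j:\,j^-=v}W_j^\pm(y_{\mathrm{pa}(j)}).\tag{7}$$

*Step 2: their harmonic mean.* By continuity we may assume $0<|t|<1$. Put $\alpha=(1+t)/2$, $\beta=(1-t)/2$ and

$$\Phi_v(s)=\min\{\alpha W_v^+(s_+)+\beta W_v^-(s_-):\ \alpha s_++\beta s_-=s\}.$$

Working in the diagonal basis, one finds that the minimum is attained at $s_\pm=(I\mp\Lambda_v)(I-t\Lambda_v)^{-1}s$.

For each $v$ separately, choose $\xi,\eta\in\mathbb C^{\mathrm{fa}(v)}$ as follows. On the parents, let

$$\xi_{\mathrm{pa}(v)}=(I-t\Lambda_v)^{-1}x_{\mathrm{pa}(v)},\qquad\eta_{\mathrm{pa}(v)}=\Lambda_v\xi_{\mathrm{pa}(v)}.$$

Choose $\xi_v$ so that $a=(T\xi)_v$ equals $h_v(t)/(1+tF_{vv})$, and put $\eta_v=(\xi_v-x_v)/t$. Then

$$\alpha(\xi-\eta)+\beta(\xi+\eta)=\xi-t\eta=x_{\mathrm{fa}(v)},$$

and on $\mathrm{pa}(v)$ this splitting attains $\Phi_v(x_{\mathrm{pa}(v)})$. Put

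$$Q_v=\alpha(P_v-E_v)(\xi-\eta)+\beta(P_v+E_v)(\xi+\eta).$$

Apply (7) with the upper sign at $\xi-\eta$ and with the lower sign at $\xi+\eta$. Averaging with weights $\alpha$ and $\beta$ gives

$$Q_v\ge\sum_{j:\,j^-=v}\Phi_j(x_{\mathrm{pa}(j)})-\Phi_v(x_{\mathrm{pa}(v)}).$$

The right sides telescope, and $\Phi_v=0$ at a root. Therefore $\sum_vQ_v\ge0$.

*Step 3: evaluation.* Drop the index $v$ from the forms, and write $P(\xi,\eta)$ and $E(\xi,\eta)$ for their real polarizations. Then

$$Q_v=P(\xi)+P(\eta)-2tP(\xi,\eta)-tE(\xi)-tE(\eta)+2E(\xi,\eta).$$

Expanding $(P-tE)(x)=(P-tE)(\xi-t\eta)$, we obtain

$$(P-tE)(x)-t^2Q_v=(1-t^2)\big[P(\xi)-2tP(\xi,\eta)-tE(\xi)\big].$$

We have $t(T\eta)_v=a-u_v$. By (5), $E(\xi)=F_{vv}|a|^2+2\operatorname{Re}[\bar a\,c_v(\xi_{\mathrm{pa}(v)})]$. So the bracket equals

$$2\operatorname{Re}[\bar a\,h_v(t)]-(1+tF_{vv})|a|^2=\frac{|h_v(t)|^2}{1+tF_{vv}}.$$

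Sum over $v$. Since $\sum_v(P_v-tE_v)(x)=1-t\,u^*Fu$ and $\sum_vQ_v\ge0$, we obtain (6). □

### A.3. The proof of (4).

We extend (6) to imaginary $t$, as in the usual proof of Bernstein's inequality for rational functions. Substitute $t(z)=(z+z^{-1})/2$. For $\mu\in(-1,1)$, define $\tilde\mu\in(-1,1)$ by $\mu=2\tilde\mu/(1+\tilde\mu^2)$, and put

$$o_\mu(z)=\frac{1-\tilde\mu z}{(1+\tilde\mu^2)^{1/2}},\qquad b_\mu(z)=\frac{z-\tilde\mu}{1-\tilde\mu z}.$$

On the unit circle, $|o_\mu|^2=1-t\mu$, $|b_\mu|=1$ and $|1-z^2|^2=4(1-t^2)$. Also,

$$\frac{t}{1-t\mu}=\frac{(1+\tilde\mu^2)(1+z^2)}{2(1-\tilde\mu z)(z-\tilde\mu)}.$$

Let $B_v$ be the product of the $b_\mu$ over the eigenvalues $\mu$ of $\Lambda_v$. It has at most $\omega-1$ factors, and it cancels the poles of $h_v(t(z))$ in the unit disc. Hence

$$\Gamma_v(z)=\frac{(1-z^2)\,B_v(z)\,h_v(t(z))}{2\,o_{-F_{vv}}(z)\,o_{u^*Fu}(z)}$$

is analytic on the closed disc. By (6), $\sum_v|\Gamma_v|^2\le1$ on the circle. By the maximum principle the same holds inside.

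Take $z=\pm ie^{-\tau}$ with $\tau>0$, so that $t(z)=\mp i\sinh\tau$. At these points $|1-z^2|/2\ge e^{-\tau}$, $|o_\mu|\le1$ and

$$|b_\mu|^2=\frac{e^{-2\tau}+\tilde\mu^2}{1+\tilde\mu^2e^{-2\tau}}\ge e^{-2\tau}.$$

It follows that

$$\sum_v|h_v(\pm i\sinh\tau)|^2\le e^{2\omega\tau}.$$

By (5), the left side is $1\pm2\tau\operatorname{Im}u^*Nu+O(\tau^2)$. Letting $\tau\to0$ gives (4). □

## APPENDIX B

**Proof of Theorem 5.1.** We construct two bivariate autoregressions. The ratio of their filters is nearly orthogonal at every frequency, but rotates steadily as the frequency falls. It is a sum of first-order filters with geometrically spaced time scales, a type of example familiar from model reduction [see Zhou, Doyle and Glover (1996)].

### B.1. The construction.

Fix $b>0$ and put

$$g(b)=\min\Big\{2+\frac\pi b,\ 1+\frac2{\sinh(b/2)}\Big\}.$$

Let $q\ge2$ be even, and let $\eta>0$ be sufficiently small in terms of $b$. The constants in $O_b(\cdot)$ depend only on $b$.

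Put $\alpha_0=\beta_0=0$. For $1\le j\le q$, let $(\alpha_j,\beta_j)$ be $(j\eta,(j-1)\eta)$ if $j$ is odd and $((j-1)\eta,j\eta)$ if $j$ is even. Define

$$M_j=\begin{pmatrix}\cos\alpha_j&-\sin\beta_j\\ \sin\alpha_j&\cos\beta_j\end{pmatrix},\qquad k_j=\frac{e^{jb}}\eta,\qquad s_j=\frac{k_j-1}{k_j+1},$$

and

$$R(z)=I+\sum_{j=1}^q\frac{(1-s_j)z}{1-s_jz}\,(M_j-M_{j-1}).\tag{8}$$

Then $R(0)=I$ and $R(1)=M_q$. The increment $M_j-M_{j-1}$ has norm at most $2\eta$. It is confined to the first column for odd $j$, and to the second for even $j$. Therefore

$$A_1(z)=\mathrm{diag}\Big(\prod_{j\text{ odd}}(1-s_jz),\ \prod_{j\text{ even}}(1-s_jz)\Big),\qquad A_2(z)=R(z)A_1(z)$$

are matrix polynomials of degree at most $q/2$, with $A_i(0)=I$.

Let $T_1$, $T_2$ and $R_\ell$ be the lower triangular block Toeplitz matrices of order $2\ell$ formed from the Taylor coefficients of $A_1$, $A_2$ and $R$. Then $T_2=R_\ell T_1$. Both $T_i$ have unit diagonal and bandwidth at most $q+1$. Taking $\ell=\lfloor n/2\rfloor$ and $K_i=T_i^\top T_i$ gives a profile $\mathbf K$ on $B(n,\omega)$ whenever $\omega\ge q+2$. For odd $n$ we append an independent variable on which the members agree.

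**LEMMA B.1.** *For every $\ell$, $\mathrm{dist}(K_1,K_2)\le g(b)\eta+O_b(\eta^2)$.*

PROOF. We first estimate $R^*R$ at $z=e^{i\phi}$. By symmetry and continuity we may take $0<\phi<\pi$. Put $\tau_j=\log[k_j\tan(\phi/2)]$, an increasing arithmetic progression with step $b$, and

$$\zeta_j=\frac{1+z}{1+z+k_j(1-z)}=\frac1{1-ie^{\tau_j}}=\frac{1-\tanh\tau_j+i\operatorname{sech}\tau_j}2.$$

The $j$th scalar coefficient in (8) equals $\zeta_j-(1-\zeta_j)/k_j$. Replacing each coefficient by $\zeta_j$ therefore changes $R$ by $O_b(\eta^2)$.

Let $p$ be the number of negative $\tau_j$. Then

$$|\zeta_j-1_{j\le p}|\le e^{-|\tau_j|}\le e^{-(|j-p|-1)b}\tag{9}$$

and

$$R=M_p+\sum_j(\zeta_j-1_{j\le p})(M_j-M_{j-1})+O_b(\eta^2).$$

Let $U$ be the rotation through $-p\eta$. In terms of matrix units, put $L_1=E_{21}$, $L_j=2E_{21}$ for odd $j\ge3$, and $L_j=-2E_{12}$ for even $j$. Taylor expansion gives

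$$U(M_j-M_{j-1})=\eta L_j+O\big(\eta^2(1+|j-p|)\big),$$

$$UM_p=I+\eta\Big[\sum_{j\le p}L_j-p(E_{21}-E_{12})\Big]+O(\eta^2),$$

where the bracket has norm at most 1. Using (9), we get $UR=I+\eta Y+O_b(\eta^2)$ with

$$Y=\sum_j\zeta_jL_j-p(E_{21}-E_{12})=O_b(1).$$

The matrix $Y+Y^*$ has zero diagonal, and its lower left entry is

$$\chi=\zeta_1-2\bar\zeta_2+2\zeta_3-\cdots-2\bar\zeta_q.$$

Hence $\|R^*R-I\|\le|\chi|\eta+O_b(\eta^2)$. We bound $\chi$ in two ways.

First, the numbers $\operatorname{Re}\zeta_j$ decrease and lie in $[0,1]$, and the partial sums of $1,-2,2,\dots$ are $\pm1$. Summation by parts gives $|\operatorname{Re}\chi|\le1$. Also, $0\le\operatorname{Im}\chi\le\sum_j\operatorname{sech}\tau_j\le1+\pi/b$. Thus $|\chi|\le2+\pi/b$.

Second, let $j_0$ minimize $|\tau_j|$, and replace $\zeta_j$ by 1 for $j<j_0$ and by 0 for $j>j_0$. By the first inequality in (9), this changes $\chi$ by at most $4e^{-b/2}/(1-e^{-b})=2/\sinh(b/2)$. What remains is $\zeta_1$, $2\zeta_{j_0}-1$ or $1-2\bar\zeta_{j_0}$, each of modulus at most 1.

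We have shown that $\|R^*R-I\|\le g(b)\eta+O_b(\eta^2)$ on the unit circle. Now shrink $\eta$ to zero in the $M_j$, keeping the $k_j$ fixed. The same estimate shows that $\det R$ never vanishes on the circle during this deformation, which ends at $R=I$. By the argument principle, $R^{-1}$ is analytic on the closed disc. Thus $R_\ell^{-1}$ is a finite section of the Toeplitz operator with symbol $R^{-1}$, and

$$\|R_\ell^{\pm1}\|\le\max_{|z|=1}\|R(z)^{\pm1}\|.$$

The lemma follows. □

**LEMMA B.2.** *If $\ell\ge k_q$, then $1/r(\mathbf K)\le1-4w_1w_2\sin^2(q\eta/2)+O_b(\eta)$.*

PROOF. Choose $x$ so that each of the $\ell$ blocks of $T_1x$ equals $\ell^{-1/2}e_1$, where $e_1=(1,0)^\top$. For $0\le t<\ell$, block $t$ of $T_2x=R_\ell T_1x$ is

$$\ell^{-1/2}\Big[M_q-\sum_js_j^t(M_j-M_{j-1})\Big]e_1.$$

Since $1-s_j^2\ge1/k_j$, the sum contributes to $T_2x$ a vector of norm at most $2\eta\sum_j(k_j/\ell)^{1/2}=O_b(\eta)$. The vector $M_qe_1$ is $e_1$ rotated through $(q-1)\eta$. As $D_1=D_2=I$, (2) gives

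$$x^\top Cx=\|w_1T_1x+w_2T_2x\|^2=|w_1+w_2e^{iq\eta}|^2+O_b(\eta),$$

while $x^\top\bar Kx=1+O_b(\eta)$. □

### B.2. Parts (a) and (b).

For two members $\gamma^2=4w_1w_2$. Since $\varepsilon\to0$, Theorem 4.1 gives $\liminf1/\rho_G(\varepsilon)\ge\Psi(\lambda)$ when $\Psi(\lambda)>0$. When $\Psi(\lambda)=0$ this inequality is trivial.

For the other direction, suppose that $a,b>0$ satisfy

$$\limsup\frac{a\kappa}\omega<1,\qquad\limsup\frac{ab\kappa}{\log n}<1.\tag{10}$$

Take $0<\mu<\min\{\lambda/g(b),\pi/a\}$. Let $\eta=\mu/\kappa$, and let $q$ be the largest even integer not exceeding $a\kappa$. Since $\log(1/\eta)=o(\log n)$, (10) implies that eventually $q+2\le\omega$ and $k_q\le\lfloor n/2\rfloor$. By Lemma B.1, the diameter is eventually at most $\varepsilon$. Lemmas 2.2 and B.2 now give $\limsup1/\rho_G(\varepsilon)\le\Psi(a\mu)$. Letting $\mu$ increase,

$$\limsup1/\rho_G(\varepsilon)\le\Psi\big(a\lambda/g(b)\big).$$

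Condition (10) always holds for $b=3$ and $a<1$. As $g(3)<2$, this proves (a).

If $\omega/\log n\to0$, then (10) holds for all $b$ and all $a<1$, and $g(b)\to1$ as $b\to\infty$. If $\omega/\log n\to\infty$, then (10) holds whenever $a<\pi/b$, and $\pi/[b\,g(b)]\ge\pi/(\pi+2b)\to1$ as $b\to0$. This proves (b).

### B.3. Part (c).

Choose $b$ with $\pi g(b)<\lambda$. Let $q$ be the largest even integer not exceeding $\omega-2$, and put $\eta=\pi/(q-\frac12)$. For large $\omega$, Lemma B.1 shows that the diameter is at most $\lambda/\omega$ for every $n$.

Here $\alpha_q=\pi-\eta/2$ and $\beta_q=\pi+\eta/2$, so

$$\det[I+R(1)]=[1-\cos(\eta/2)]^2-\sin^2(\eta/2)<0.$$

Since $\det[I+R(0)]=4$, there are $z_0\in(0,1)$ and a unit vector $e$ with $e^\top[I+R(z_0)]=0$. The sequence $(z_0^te)_{t\ge0}$ is annihilated by the transpose of the bounded Toeplitz operator with symbol $I+R$. Truncating it after $\ell$ terms shows that the least singular value $\sigma$ of $I+R_\ell$ is $O(z_0^\ell)$ as $\ell\to\infty$.

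Finally, $x^\top Cx=\frac14\|(I+R_\ell)T_1x\|^2$ and $x^\top\bar Kx\ge\frac12\|T_1x\|^2$. By Lemma 2.2, the defect is at least $2/\sigma^2$, which grows exponentially in $n$. □

## REFERENCES

ANDERSON, B. D. O. and GREEN, M. (1988). Hilbert transform and gain/phase error bounds for rational functions. *IEEE Trans. Circuits and Systems* **35** 528–535.

CULIUC, A. and TREIL, S. (2019). The Carleson embedding theorem with matrix weights. *Int. Math. Res. Not.* **2019** 3301–3312. arXiv:1508.01716.

DRMAČ, Z., OMLADIČ, M. and VESELIĆ, K. (1994). On the perturbation of the Cholesky factorization. *SIAM J. Matrix Anal. Appl.* **15** 1319–1332.

EDELMAN, A. and MASCARENHAS, W. F. (1995). On Parlett's matrix norm inequality for the Cholesky decomposition. *Numer. Linear Algebra Appl.* **2** 243–250.

FARIA, A. E. and SMITH, J. Q. (1997). Conditionally externally Bayesian pooling operators in chain graphs. *Ann. Statist.* **25** 1740–1761.

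GENEST, C., MCCONWAY, K. J. and SCHERVISH, M. J. (1986). Characterization of externally Bayesian pooling operators. *Ann. Statist.* **14** 487–501.

KAHAN, W. (1973). Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$. *Proc. Amer. Math. Soc.* **39** 235–241.

MADANSKY, A. (1964). Externally Bayesian groups. Memorandum RM-4141-PR, RAND Corporation.

MATHIAS, R. (1993). The Hadamard operator norm of a circulant and applications. *SIAM J. Matrix Anal. Appl.* **14** 1152–1167.

NAZAROV, F., PISIER, G., TREIL, S. and VOLBERG, A. (2002). Sharp estimates in vector Carleson imbedding theorem and for vector paraproducts. *J. Reine Angew. Math.* **542** 147–171.

NUSSBAUM, R. D. (1994). Finsler structures for the part metric and Hilbert's projective metric and applications to ordinary differential equations. *Differential Integral Equations* **7** 1649–1707.

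OSWALD, P. and ZHOU, W. (2017). Random reordering in SOR-type methods. *Numer. Math.* **135** 1207–1220.

PENNOCK, D. M. and WELLMAN, M. P. (1999). Graphical representations of consensus belief. In *Proc. Fifteenth Conference on Uncertainty in Artificial Intelligence* 531–540. arXiv:1301.6732.

RAIFFA, H. (1968). *Decision Analysis: Introductory Lectures on Choices under Uncertainty*. Addison-Wesley, Reading, MA.

THOMPSON, A. C. (1963). On certain contraction mappings in a partially ordered vector space. *Proc. Amer. Math. Soc.* **14** 438–443.

WERMUTH, N. (1980). Linear recursive equations, covariance selection, and path analysis. *J. Amer. Statist. Assoc.* **75** 963–972.

ZHOU, K., DOYLE, J. C. and GLOVER, K. (1996). *Robust and Optimal Control*. Prentice Hall, Upper Saddle River, NJ.
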